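# Global Convergence of Riemannian BFGS for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that the Riemannian BFGS algorithm, with no safeguard added, converges when it minimizes the Rayleigh quotient on the unit sphere. The analysis covers three standard pairs of retraction and vector transport, one of them nonisometric. For every symmetric matrix, starting point, symmetric positive definite initial operator and sequence of Wolfe steps with Armijo constant below 1/2, the iterates reach an eigenvector or converge to one R-linearly. The eigenvalue estimates converge Q-superlinearly if the line search is exact or takes the unit step whenever it is admissible. Under the latter rule, if the step sizes come from a fixed countable set and the eigenvalues above the smallest are simple, the limit is a global minimizer for almost every initial point and operator.**

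## I. INTRODUCTION

The Rayleigh quotient on the sphere is the model problem of optimization on manifolds, and BFGS is among the most widely used methods in the field. Qi, Gallivan and Absil [1] tested their Riemannian BFGS algorithm (RBFGS) on this problem. Their convergence theorems are conditional: one assumes gradient-related search directions, and the other characterizes superlinear convergence by a Dennis–Moré condition. They also observed that a nonisometric vector transport performed as well as the isometric ones, and left this observation for later study.

The main obstacle to an unconditional result is nonconvexity. In $\mathbb R^n$, BFGS with Wolfe steps converges on smooth convex functions with bounded level sets [2], [3]. Without convexity there is a positive result for two variables and exact line searches [4], but the method can fail in general [5], [6], even on a polynomial [7].

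On manifolds, the method goes back to Gabay [8]. The global results of Ring and Wirth [9] and of Huang, Gallivan and Absil [10] assume an isometric transport and convexity along retraction curves on a sublevel set. The Rayleigh quotient has this convexity only on sufficiently low sublevel sets. Results for nonconvex functions change the algorithm, by cautious updates [11], robust modifications of the update [12] or restarts [13]. We know of no earlier proof that the original algorithm converges on the Rayleigh quotient from arbitrary starting points.

For the three versions of RBFGS and the Wolfe conditions specified in Section II, we obtain the following results.

(i) The operators remain symmetric positive definite, including under the nonisometric transport of [1], and the iterates converge to an eigenvector. No assumption is made on the spectrum or the starting point.

(ii) With an exact line search, or one that prefers the unit step, the eigenvalue estimates converge Q-superlinearly. The limit may be a saddle point or belong to a multiple eigenvalue.

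(iii) If unit steps are preferred, the step sizes come from a countable set, and the eigenvalues above the smallest are simple, then almost all initial data lead to a global minimizer.

Section II recalls the algorithm and Section III states the theorems. Section IV describes a single step. Sections V, VI and VII prove (i), (ii) and (iii).

## II. A REVIEW OF RBFGS

Let $A\in\mathbb R^{n\times n}$ be symmetric, $n\ge2$, and let $f(x)=\frac12x^TAx$ on the unit sphere $S^{n-1}$. At an iterate $x_k$ we write

$$T_k=x_k^\perp,\qquad \mu_k=x_k^TAx_k,\qquad g_k=\operatorname{grad}f(x_k)=(A-\mu_kI)x_k .$$

We consider three choices of the retraction $R$ and the vector transport $\mathcal T$.

- **CB:** $R_x(\eta)=(x+\eta)/\|x+\eta\|$, with parallel transport along the shortest arc from $x$ to $R_x(\eta)$. This is the canonical-bases transport of [1].
- **PT:** the exponential map, with parallel transport along the geodesic, as in [8].
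- **NI:** the retraction of CB, with orthogonal projection onto the new tangent space. This is the nonisometric transport of [1].

Fix $0<c_1<\frac12$ and $c_1<c_2<1$. A step size $\alpha>0$ is *admissible* if it satisfies the Wolfe conditions of [1]:

$$f(R_{x_k}(\alpha\eta_k))\le f(x_k)+c_1\alpha\, g_k^T\eta_k,\tag{1}$$

$$\eta_k^T\,\mathcal T_{\alpha\eta_k}^{-1}\operatorname{grad}f(R_{x_k}(\alpha\eta_k))\ge c_2\,g_k^T\eta_k.\tag{2}$$

**Algorithm 1** RBFGS

1. Choose $x_0\in S^{n-1}$ and a symmetric positive definite operator $B_0$ on $T_0$. Repeat the following for $k=0,1,\dots$, stopping if $g_k=0$.
2. Let $\eta_k=-B_k^{-1}g_k$, choose an admissible $\alpha_k$, and put $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
3. With $\mathcal T=\mathcal T_{\alpha_k\eta_k}$, put $s_k=\mathcal T(\alpha_k\eta_k)$, $y_k=g_{k+1}-\mathcal Tg_k$ and $\tilde B_k=\mathcal TB_k\mathcal T^{-1}$.
4. Set
$$B_{k+1}=\tilde B_k-\frac{\tilde B_ks_ks_k^T\tilde B_k}{s_k^T\tilde B_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{3}$$

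The line search is *exact* if $\alpha_k$ is the first minimizer along the search curve. It *prefers the unit step* if $\alpha_k=1$ whenever this value is admissible.

## III. CONVERGENCE ANALYSIS

Each theorem holds for each of CB, PT and NI.

*Theorem 3.1:* For all $A$, $x_0$ and $B_0$, admissible steps exist at every iteration and every $B_k$ is symmetric positive definite. For any choice of admissible steps, Algorithm 1 either stops at an eigenvector of $A$ or generates a sequence that converges R-linearly to an eigenvector.

*Theorem 3.2:* Consider an infinite run with limit $x_*$ and eigenvalue $\lambda$. If the line search is exact or prefers the unit step, then

$$\frac{\mu_{k+1}-\lambda}{\mu_k-\lambda}\to0,\qquad \|x_k-x_*\|^{1/k}\to0 .$$

In the second case $\alpha_k=1$ for all large $k$. If $\lambda$ is the smallest eigenvalue, the distance from $x_k$ to its eigenspace tends to zero Q-superlinearly.

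The limit cannot always be a minimizer, since for $B_0=I$ the iterates stay in the Krylov space of $x_0$. Under the following assumptions, such behavior is exceptional.

*Theorem 3.3:* Suppose that every eigenvalue of $A$ other than the smallest is simple. Suppose that the line search prefers the unit step and takes its values in a fixed countable set, such as the dyadic rationals. Then, for almost every pair $(x_0,B_0)$, Algorithm 1 stops at or converges to a global minimizer of $f$.

The proof of Theorem 3.1 attaches to each step a matrix that agrees with $A-\mu_kI$ on the search plane but has only one negative eigenvalue. The step therefore also belongs to an eigenvalue problem in which the current Rayleigh quotient is already below the second eigenvalue. The BFGS formula lets us choose these matrices so that they almost increase with $k$.

## IV. TRANSPORT AND SYMMETRY

When discussing one step we omit $k$ and write $+$ for $k+1$. Suppose that $B$ is symmetric positive definite and $g\ne0$. Write $\alpha\eta=\ell b$ with $\ell>0$ and $\|b\|=1$, and put

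$$e=-g^Tb>0,\qquad \chi=b^TAb-\mu,\qquad\delta=\mu-\mu_+,\qquad\Pi=\operatorname{span}(x,b).$$

Let $\theta=\ell$ for PT and $\theta=\arctan\ell$ otherwise. The new point and the unit tangent to the search curve there are

$$x_+=x\cos\theta+b\sin\theta,\qquad b'=-x\sin\theta+b\cos\theta .$$

The transport fixes $\Pi^\perp$ and sends $b$ to $tb'$, where $t=\cos\theta$ for NI and $t=1$ otherwise.

Define $\rho$ by $g_+^Tb'=-\rho e$. Evaluating $f$ on the circle in $\Pi$ gives

$$\rho=\cos2\theta-\frac\chi e\sin\theta\cos\theta,\qquad \delta=(1+\rho)e\tan\theta\quad\text{if }\theta<\tfrac\pi2.\tag{4}$$

Conditions (1) and (2) become

$$\delta\ge2c_1e\ell,\qquad\rho\le c_2t.\tag{5}$$

At the first minimizer we have $\theta<\pi/2$ and $\rho=0$, so both hold strictly. Thus there is an open interval of admissible steps. Every admissible step satisfies

$$\sigma:=y^Ts=t(t-\rho)e\ell\ge(1-c_2)t^2e\ell>0.\tag{6}$$

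Extend $B_k$ to $\mathbb R^n$ by $B_kx_k=0$. Let $H_k$ be its pseudoinverse and $D_k$ its determinant on $T_k$, and put

$$\gamma_k=g_k^TH_kg_k,\qquad Z_k=B_k-g_kg_k^T/\gamma_k .$$

Since $Bb$ is parallel to $g$, we have $b^TBb=e^2/\gamma$, and $Z$ is positive semidefinite with kernel $\Pi$. We write $M|_V$ for the restriction of the quadratic form of $M$ to a subspace $V$.

*Lemma 4.1:* The operator $B_+$ is symmetric positive definite on $T_+$, and

$$B_+=Z+\frac{yy^T}\sigma,\qquad H_+|_{\Pi^\perp}=H|_{\Pi^\perp},\qquad \frac{D_+}{D}=\frac{(t-\rho)\gamma}{te\ell}.\tag{7}$$

*Proof:* Complete $b$ and $b'$ by the same orthonormal basis of $\Pi^\perp$. In these bases,

$$B=\begin{pmatrix}\beta&w^T\\w&B_\perp\end{pmatrix},\qquad\tilde B=\begin{pmatrix}\beta&tw^T\\w/t&B_\perp\end{pmatrix}.$$

Since $s$ is parallel to $b'$, the first two terms of (3) give $\operatorname{diag}(0,B_\perp-ww^T/\beta)=Z$. Both $B$ and $B_+$ have Schur complement $Z|_{\Pi^\perp}$. Their leading entries are $e^2/\gamma$ and $(t-\rho)^2e^2/\sigma>0$. The assertions follow. ∎

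For NI, then, the transport may destroy symmetry, but the update restores it exactly. By induction, Algorithm 1 is well defined.

Put $u=x_+-x$, $d=g-\mathcal Tg$ and $K=4/(c_1(1-c_2))$. Then

$$y=(A-\mu_+I)u+p,\qquad p:=\delta x+d.\tag{8}$$

*Lemma 4.2:* Every admissible step satisfies

$$\|d\|^2\le e^2\|u\|^2\le K\sigma\delta,\qquad\min(\delta,e^2/\delta)\le K\sigma.\tag{9}$$

If $\delta\le e/K$, then also $u^Ty\ge\sigma/2$.

*Proof:* We have $d=-e(b-tb')$ and $\|b-tb'\|\le\|u\|\le2t\ell$. With (5) and (6), this gives the first two inequalities.

If $\ell\ge1$, then $t^2\ell^2\ge\frac12$, so $e^2/\delta\le e/(2c_1\ell)\le t^2e\ell/c_1$. If $\ell\le1$, then $t^2\ge\frac12$ and $\tan\theta\le2\ell$, so (4) gives $\delta\le4e\ell\le8t^2e\ell$. In either case (6) completes the proof of (9).

Finally, $\delta\le e/K$ implies $\ell\le1$, and then $u^Ty=\sigma\sin\theta/(t\ell)\ge\sigma/2$. ∎

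## V. GLOBAL CONVERGENCE

We now consider an infinite run. In this section, $C$ denotes constants that depend only on $n$ and $K$.

### A. Lorentzian Matrices

Call a symmetric matrix $M$ *Lorentzian* if it has one negative and $n-1$ positive eigenvalues. Write these as $-1/a<0<m_2\le\dots\le m_n$, and define

$$r=\sum_{i\ge2}\frac1{m_i},\qquad\Lambda=a+r,\qquad\Phi=\frac{a+r}{r^2}.$$

Thus $\Lambda$ is the nuclear norm of $M^{-1}$. Our potential function is $\Phi$, which increases with $a$ and decreases with $r$.

*Lemma 5.1:* (a) Let $M$ be symmetric, $\|x\|=1$, $Mx=g\ne0$ and $x^Tg=0$. Put $V=\{x,g\}^\perp$. Then $\det M=-\|g\|^2\det(M|_V)$, and $M$ is Lorentzian if and only if $M|_V\succ0$. In that case, for $w\perp x$ with orthogonal projection $w_V$ onto $V$,

$$w^TM^{-1}w=w_V^T(M|_V)^{-1}w_V\ge0.\tag{10}$$

(b) If $M\preceq\bar M$ are Lorentzian, then $\bar a\ge a$, $\bar r\le r$, $\bar M^{-1}\preceq M^{-1}$, and

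$$\frac{\bar\Phi}\Phi\ge\frac r{\bar r}\Big(1+\frac{\bar a-a}\Lambda\Big)\ge1+\frac{\operatorname{tr}(M^{-1}-\bar M^{-1})}\Lambda.\tag{11}$$

*Proof:* (a) Use an orthonormal basis beginning with $x$ and $g/\|g\|$. Adding multiples of $x$ to the other basis vectors reduces $M$ to

$$\begin{pmatrix}0&\|g\|\\\|g\|&0\end{pmatrix}\oplus M|_V .$$

For (10), note that $g^TM^{-1}w=x^Tw=0$. Hence $M^{-1}w=v+\kappa x$ with $v\in V$, and $(M|_V)v=w_V$.

(b) Eigenvalues are monotone in the matrix. The segment from $M$ to $\bar M$ therefore consists of nonsingular matrices, and the inverse decreases along it. For (11), first replace $r$ by $\bar r$, and then $a$ by $\bar a$. ∎

### B. The Comparison Matrices

Let $V_k=\{x_k,g_k\}^\perp$. The projection onto $V_k$ along $\Pi_k$ is

$$P_k=I-x_kx_k^T+b_kg_k^T/e_k,$$

and $Z_k=P_k^TB_kP_k$. We follow the contribution of the initial operator by setting

$$N_0=Z_0,\qquad N_{k+1}=P_{k+1}^TN_kP_{k+1},\qquad\nu_{k+1}=\frac{b_{k+1}^TN_kb_{k+1}}{b_{k+1}^TB_{k+1}b_{k+1}}.$$

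By (7) and induction, $0\preceq N_k\preceq Z_k$. In particular, $N_k$ vanishes on $\Pi_k$.

*Lemma 5.2:* $\sum_k\nu_k\le n-2$.

*Proof:* By (7), $\operatorname{tr}(H_kN_k)=\operatorname{tr}(H_{k+1}N_k)$. The vector $b_{k+1}$ is $B_{k+1}$-orthogonal to $V_{k+1}$, where the forms $N_k$ and $N_{k+1}$ agree. Computing in a $B_{k+1}$-orthonormal basis adapted to this splitting gives

$$\operatorname{tr}(H_{k+1}N_k)=\nu_{k+1}+\operatorname{tr}(H_{k+1}N_{k+1}).$$

Sum over $k$ and use $\operatorname{tr}(H_0Z_0)=n-2$. ∎

Fix $\omega\ge1$ such that $A-\mu_0I+(\omega-1)Z_0$ is positive definite on $V_0$. For $\varepsilon>0$ and a nondecreasing sequence $\omega_k\ge\omega$, define

$$M_k=A-\mu_kI+\omega_kN_k-\varepsilon Z_k,$$

$$M_k'=M_k+\delta_kI,\qquad M_k''=M_k'-\varepsilon y_ky_k^T/\sigma_k .$$

Then $M_kx_k=g_k$ and $M_k'x_{k+1}=M_k''x_{k+1}=g_{k+1}$. Equation (8) becomes $y=M'u+p$, and (7) gives

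$$M_{k+1}-M_k''=\omega_{k+1}N_{k+1}-\omega_kN_k+\varepsilon g_{k+1}g_{k+1}^T/\gamma_{k+1}.\tag{12}$$

Quantities such as $a$, $r$ and $\Phi$ carry the index or primes of their matrix.

*Lemma 5.3:* If $\varepsilon\le1/(2K)$, all these matrices are Lorentzian. If $q$ is a unit eigenvector for the negative eigenvalue of $M'$, then

$$0\le Y:=y^TM'^{-1}y/\sigma\le K,\qquad a'(q^Tp)^2\le K\sigma.\tag{13}$$

*Proof:* The matrix $M_0$ is Lorentzian by Lemma 5.1(a). Suppose that $M=M_k$ is Lorentzian. Then $M'$ has $n-1$ eigenvalues greater than $\delta$. It is indefinite, because $x_+^TM'x_+=0$ and $M'x_+\ne0$. So $M'$ is Lorentzian, and $Y\ge0$ by (10).

Again by (10), subtracting $g_+$ from $y$ does not change $y^TM'^{-1}y$. Since $y-g_+=p-M'x$ and $d=p-\delta x$,

$$\sigma Y=\delta-2x^Tp+p^TM'^{-1}p=\frac{\|d\|^2-\|p\|^2}\delta+p^TM'^{-1}p\le\frac{\|d\|^2}\delta-a'(q^Tp)^2 .$$

With (9), this proves (13).

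For $0\le h\le\varepsilon$ we have $\det(M'-hyy^T/\sigma)=(1-hY)\det M'\ne0$, so $M''$ is Lorentzian. On $V_{k+1}$, the form (12) equals $(\omega_{k+1}-\omega_k)N_{k+1}\succeq0$. Lemma 5.1(a) now shows that $M_{k+1}$ is Lorentzian. ∎

From now on $\varepsilon\le1/(4K)$ is sufficiently small in terms of $n$ and $K$. By Lemma 5.2, there is $k_0$ such that

$$\frac1{\omega_k}=\frac1{2\omega}+\frac2\varepsilon\sum_{j>k}\nu_j$$

defines numbers $\omega_k\in[\omega,2\omega]$ for $k\ge k_0$. We use these numbers, with $\omega_k=\omega$ for $k<k_0$.

Apply Lemma 5.3 to this same sequence, with $1/(2K)$ in place of $\varepsilon$. This gives

$$Z_k|_{V_k}\preceq4K\,M_k|_{V_k}.\tag{14}$$

Since $\omega_{k+1}-\omega_k\to0$, it follows that for large $k$

$$(1-\varepsilon)M_{k+1}|_{V_{k+1}}\preceq M_k''|_{V_{k+1}}.\tag{15}$$

*Lemma 5.4:* For $k\ge k_0$, we have $M_{k+1}\succeq M_k''$ and

$$M_k''^{-1}-M_{k+1}^{-1}\succeq\frac\varepsilon{2\gamma_{k+1}}x_{k+1}x_{k+1}^T.\tag{16}$$

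*Proof:* Write any $w$ as $P_+w+(x_+^Tw)x_+-(g_+^Tw)b_+/e_+$. The triangle inequality for the seminorm defined by $N$ gives

$$(w^TNw)^{1/2}\le(w^TN_+w)^{1/2}+(\nu_+/\gamma_+)^{1/2}|g_+^Tw| .$$

Since $1/\omega_k=1/\omega_{k+1}+2\nu_+/\varepsilon$, the Cauchy–Schwarz inequality yields

$$\omega_kN\preceq\omega_{k+1}N_++\frac\varepsilon{2\gamma_+}g_+g_+^T.$$

By (12), the matrix $M_+-\frac\varepsilon{2\gamma_+}g_+g_+^T$ lies between $M''$ and $M_+$, and so is Lorentzian. Its inverse is $M_+^{-1}+\frac\varepsilon{2\gamma_+}x_+x_+^T$. Apply Lemma 5.1(b). ∎

### C. The Potential over One Step

The form $M|_\Pi=(A-\mu I)|_\Pi$ has determinant $-e^2$ and takes the value $-\delta$ at $x_+$. Its positive eigenvalue is therefore at most $e^2/\delta$. By interlacing,

$$1/r\le m_2\le\min(e^2/\delta,\,2\|A\|).\tag{17}$$

*Lemma 5.5:* Let $k\ge k_0$ and $z=M'^{-1}y/\sqrt\sigma$. Then $\|u\|^2\le K\sigma r$, $\|z\|^2\le C(a'+r)$, and

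$$r_+\le(1+C\varepsilon)r,\qquad\Phi_+\ge\Phi''\ge(1-C\varepsilon)\Big(1+\frac{\min(\delta\Lambda,1)}{2n}\Big)\Phi.\tag{18}$$

*Proof:* The bound on $u$ follows from (9) and (17). We have $\sqrt\sigma z=u+M'^{-1}p$. By (13), the component of $M'^{-1}p$ along $q$ has squared norm at most $K\sigma a'$. By (9) and (17), its component orthogonal to $q$ has squared norm at most

$$\frac{2\delta^2+2K\sigma\delta}{(m_2+\delta)^2}\le\frac{2\min(\delta,m_2)+2K\sigma}{m_2}\le4K\sigma r .$$

Thus $z=z_\perp+\zeta q$, with $z_\perp\perp q$, $\|z_\perp\|^2\le Cr$ and $\zeta^2\le C(a'+r)$. The rank-one inversion formula gives

$$M''^{-1}=M'^{-1}+\frac{\varepsilon zz^T}{1-\varepsilon Y}\preceq M'^{-1}+4\varepsilon z_\perp z_\perp^T+4\varepsilon\zeta^2qq^T.\tag{19}$$

The right side is block diagonal with respect to $q$ and $q^\perp$. Comparing eigenvalues, we find for small $\varepsilon$

$$a''\ge a'-C\varepsilon(a'+r),$$

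$$r''\le r'+4\varepsilon\|z_\perp\|^2+\max(0,4\varepsilon\zeta^2-a')\le r'+C\varepsilon r .$$

Let $\bar\delta=\min(\delta,1/\Lambda)$ and $\bar M=M+\bar\delta I$. Then $\bar a\le a'$ and $\max(r',r/2)\le\bar r\le r$. Hence

$$r''\le(1+C\varepsilon)\bar r,\qquad a''+\bar r\ge(1-C\varepsilon)(\bar a+\bar r),$$

and so $\Phi''\ge(1-C\varepsilon)\bar\Phi$.

Moreover $\bar a-a\ge\bar\delta a^2$, and concavity of $h\mapsto h/(1+\bar\delta h)$ gives $\bar r\le r/(1+\bar\delta r/n)$. By (11),

$$\bar\Phi/\Phi\ge1+\bar\delta(r/n+a^2/\Lambda)\ge1+\bar\delta\Lambda/(2n).$$

Finally, $r_+\le r''$ and $\Phi_+\ge\Phi''$ by Lemma 5.4. ∎

### D. Consecutive Slow Steps

Call step $k$ *slow* if $\Phi_{k+1}\le(1+\varepsilon^{2/3})\Phi_k$. We show that the secant vectors of consecutive slow steps accumulate in $Z_k$, which (14) permits only for a bounded time. Fix an integer $L>32Kn$ depending only on $n$ and $K$.

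*Lemma 5.6:* For sufficiently small $\varepsilon$, from some index on there are no $L$ consecutive slow steps.

*Proof:* We first examine one slow step with a large index. By (18), $\delta\Lambda\le C\varepsilon^{2/3}$ and $\Phi_+/\Phi''\le1+C\varepsilon^{2/3}$. Using (19) and then (11), each of

$$M^{-1}-M'^{-1},\qquad M''^{-1}-M'^{-1},\qquad M''^{-1}-M_+^{-1}\tag{20}$$

is positive semidefinite with trace at most $C\varepsilon^{2/3}\Lambda$. With (16), this gives

$$\Lambda_+\ge\Lambda/2,\qquad1/\gamma_+\le C\varepsilon^{-1/3}\Lambda.\tag{21}$$

By (17), $\delta^2/e^2\le\delta\Lambda$ is small. Lemma 4.2 therefore gives $\delta\le K\sigma$, $\|p\|^2\le4K\sigma\delta$ and $u^Ty\ge\sigma/2$. Consequently

$$Y=\frac{u^Ty+u^Tp+p^TM'^{-1}p}\sigma\ge\frac12-C\sqrt{\delta\Lambda}\ge\frac14,\qquad\|z\|^2\le C\Lambda.\tag{22}$$

Let $w$ satisfy $ww^T\preceq B_+$. Then $w\perp x_+$, so $\hat w:=P_+^Tw=w+(w^Tb_+)g_+/e_+$. By (10), (15) and (19),

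$$\hat w^TM_+^{-1}\hat w=w^TM_+^{-1}w\ge(1-\varepsilon)\,w^TM'^{-1}w.\tag{23}$$

By (10), (14) and (15), $w^TM''^{-1}w\le8K$. If $E$ is either of the last two matrices in (20), then $w^TEw\le8K$, and so $\|Ew\|^2\le\|E\|\,w^TEw\le C\Lambda$. Also,

$$M_+^{-1}\hat w=M_+^{-1}w+(w^Tb_+)x_+/e_+,\qquad (w^Tb_+)^2/e_+^2\le1/\gamma_+ .$$

With (21), we obtain

$$\|M_+^{-1}\hat w\|\le\|M'^{-1}w\|+C\varepsilon^{-1/6}\Lambda^{1/2}.\tag{24}$$

Since $\delta\Lambda\le\frac12$, we also have

$$\|M'^{-1}w\|\le2\|M^{-1}w\|,\qquad w^TM'^{-1}w\ge w^TM^{-1}w-2\delta\|M^{-1}w\|^2.\tag{25}$$

Now suppose that steps $i,\dots,i+L-1$ are slow. For $m$ in this range, put

$$w_{m,m+1}=P_{m+1}^Ty_m/\sqrt{\sigma_m},\qquad w_{m,j+1}=P_{j+1}^Tw_{m,j}.$$

By (7) and induction, $\sum_{m=i}^{j-1}w_{m,j}w_{m,j}^T\preceq Z_j$. Starting from (22), at most $L$ applications of (21), (24) and (25) give

$$\|M_j^{-1}w_{m,j}\|^2\le C\varepsilon^{-1/3}\Lambda_j\qquad(m<j\le i+L).$$

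Each loss in the second inequality of (25) is therefore at most $C\varepsilon^{1/3}$. For $j=i+L$, (22) and (23) now yield

$$w_{m,j}^TM_j^{-1}w_{m,j}\ge\tfrac14(1-\varepsilon)^L-C\varepsilon^{1/3}\ge\tfrac18 .$$

By (10) and (14), the sum of these $L$ numbers is at most $4Kn$. This contradicts $L>32Kn$. ∎

### E. Proof of Theorem 3.1

Call a sequence *negligible* if it is $O(\vartheta^k)$ for some $\vartheta<1$, and *subexponential* if it is $O(\vartheta^k)$ for every $\vartheta>1$. A negligible sequence times a subexponential one is negligible.

Fix a small $\varepsilon$. By (18) and Lemma 5.6, each late block of $L$ steps multiplies $\Phi$ by at least $(1+\varepsilon^{2/3})(1-C\varepsilon)^L>1$. Since $a/r=r\Phi-1$ and $r\ge1/(2\|A\|)$, the sequence $r_k/a_k$ is negligible.

We have $\delta<1/a$, because $M'$ is Lorentzian. By (5) and (17),

$$4c_1^2\ell^2\le\delta^2/e^2\le\delta r\le r/a .$$

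Hence $\ell_k$ and $\delta_k$ are negligible, and $x_k$ converges R-linearly to some $x_*$.

Lemma 5.5 gives $\|u_k\|^2/\sigma_k=O((1+C\varepsilon)^k)$. The left side does not depend on $\varepsilon$, so it is subexponential. By (8) and (9), $\|y_k\|=O(\|u_k\|)$. Equation (7) then shows that $\operatorname{tr}B_k$, and hence $D_k$, is subexponential. On the other hand, (5) and (7) give

$$\frac{D_{k+1}}{D_k}\ge2c_1(1-c_2)\frac{\gamma_k}{\delta_k}\ge2c_1(1-c_2)\frac{\|g_k\|^2}{\delta_k\operatorname{tr}B_k}.$$

If $\operatorname{grad}f(x_*)\ne0$, the right side tends to infinity, a contradiction. Thus $x_*$ is an eigenvector. ∎

The final comparison of trace and determinant follows Powell [2].

## VI. SUPERLINEAR CONVERGENCE

We use a trace–determinant function of the kind introduced by Byrd and Nocedal [3]. The comparison matrices take the place of their positive definite Hessian.

Let $J_k=(A-\mu_kI)|_{T_k}$ be the Riemannian Hessian. For a unit vector $w\in T_k$, Ky Fan's inequality gives

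$$w^TM_kw=w^TM_kw+x_k^TM_kx_k\ge1/r_k-1/a_k\ge1/(2r_k)$$

for large $k$. This holds for every small $\varepsilon$. By (18), there are therefore numbers $\iota_k>0$, with $1/\iota_k$ subexponential, such that for large $k$

$$J_k+2\omega Z_k\succeq\iota_kI\quad\text{on }T_k.\tag{26}$$

Lemma 5.3 with $\omega_k\equiv\omega$ also gives

$$J_k+\omega Z_k\succeq0\quad\text{on }V_k.\tag{27}$$

### A. A Determinant Bound

*Lemma 6.1:* There is $c>0$ such that $|\det(A-\mu_kI+2\omega Z_k)|\ge c\,\delta_k$ for large $k$.

*Proof:* Let $\mathcal E$ be the eigenspace of $\lambda$, of dimension $m$. For fixed $v\in\mathcal E$,

$$(Z_+-Z)v=y\,(y^Tv)/\sigma-g_+(g_+^Tv)/\gamma_+ .$$

For large $k$ we have $\|p\|=O(e\|u\|)$. By (8), $y^Tv$ is then $\|u\|$ times a negligible factor, so the first term is negligible.

Expansion in eigenvectors gives $|g_+^Tv|=O(\mu_+-\lambda)=O(\|g_+\|^2)$. Since $\|g_+\|^2/\gamma_+\le\operatorname{tr}B_+$, the second term is negligible too. Thus $Z_kv$ converges, with negligible error.

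By (26), $2\omega Z_k\succeq\iota_kI$ on $\mathcal E\cap T_k$. The limit of $Z_k|_{\mathcal E}$ therefore has rank at least $m-1$. Choose a matrix $U$ with $m-1$ columns in $\mathcal E$ such that $\lim U^TZ_kU\succ0$, and set

$$Z_k^\sharp=Z_kU(U^TZ_kU)^{-1}U^TZ_k,$$

with $Z_k^\sharp=0$ if $m=1$. Then $0\preceq Z_k^\sharp\preceq Z_k$, and $Z_k^\sharp$ has a limit $Z^\sharp$. Since $Z_k^\sharp$ has rank $m-1$, $\lambda$ is an eigenvalue of $A+Z_k^\sharp$.

It is a simple eigenvalue of $A+Z^\sharp$. Indeed, multiplying $(A-\lambda I+Z^\sharp)w=0$ by $U^T$ gives $(\lim Z_kU)^Tw=0$. Hence $Z^\sharp w=0$, and $w$ lies in $\mathcal E$, where it satisfies $m-1$ independent conditions. It follows that for large $k$

$$|\det(A-\mu_kI+Z_k^\sharp)|\ge c(\mu_k-\lambda)\ge c\,\delta_k .$$

By (27), $\pm(J_k+Z_k^\sharp)\preceq J_k+2\omega Z_k$ on $V_k$. The determinant formula of Lemma 5.1(a) completes the proof. ∎

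### B. Proof of Theorem 3.2

Identify $T_k$ with $T_{k+1}$ by the rotation in $\Pi_k$. Then $s=t\ell b$, and (7) is the ordinary BFGS update, so

$$H_+=(I-sy^T/\sigma)H(I-ys^T/\sigma)+ss^T/\sigma.\tag{28}$$

The difference $J_+-J$ is negligible. So is $\|y-Js\|/\|s\|$, by (8) and $\|p\|=O(e\ell)$. Also, $\|s\|^2/\sigma$ is subexponential. Define

$$\psi=\operatorname{tr}\big(H(J+2\omega Z)\big),\qquad\kappa=\frac{y^THy}\sigma,\qquad\beta=\frac\sigma{s^TBs}=\frac{D_+}D .$$

We have $\beta\le\kappa$ by the Cauchy–Schwarz inequality. Since $\operatorname{tr}(HZ)=n-2$, (28) gives

$$\psi_{k+1}=\psi_k+1-\kappa_k+O\big(\vartheta^k(1+\|H_k\|)\big)$$

for some $\vartheta<1$. By (26), $\|H_k\|\le\psi_k/\iota_k$. Hence $\psi_k=O(k)$, $\|H_k\|$ is subexponential, and the errors are summable. Therefore

$$\psi_k+\log D_k+\sum_{j<k}(\kappa_j-1-\log\beta_j)=O(1),\tag{29}$$

and every summand is nonnegative.

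We next bound $D_k$ below. We have $J+2\omega Z\preceq\psi B$ and $\|g\|^2\det(B|_V)=\gamma D$. Lemmas 5.1(a) and 6.1 give $c\delta\le\psi^{n-2}\gamma D$. Moreover $\chi=b^TJb=(1+o(1))\sigma/\ell^2$, so by (5) and (6),

$$\gamma=e^2/(b^TBb)\le\psi e^2/\chi=O(\psi\delta).$$

Thus $\log D_k\ge-(n-1)\log\psi_k-O(1)$. Now (29) shows that $\psi_k$ and $D_k$ are bounded above and that the series converges. In particular, $\kappa_k\to1$ and $\beta_k\to1$. This gives the Dennis–Moré type relation

$$(y-Bs)^TH(y-Bs)=\sigma(\kappa-2+1/\beta)=o(\sigma).\tag{30}$$

Since $\beta\to1$, the unit step has length $\|\eta\|=e/(b^TBb)=(1+o(1))e/\chi$. This is negligible, because $\chi_k\ge\iota_k$. By (4), the unit step gives $\rho=o(1)$ and $\delta=(1+o(1))e\|\eta\|$. It is therefore eventually admissible.

Under either line search rule we now have $\rho\to0$, and (4) gives $\alpha\to1$. Each of $\sigma$, $\gamma$ and $\delta$ is then $(1+o(1))e\ell$. Since $Bs=-t\alpha g$,

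$$g_+=(y-Bs)+(1-t\alpha)g+(1-t)eb .$$

With (30) and $1-t=O(\ell^2)$, this gives $g_+^THg_+=o(\sigma)$. Also $s^Tg_+=-\rho te\ell=o(\sigma)$, so (28) gives $\gamma_+=o(\sigma)$.

Hence $\delta_{k+1}/\delta_k\to0$, and the assertion about $\mu_k$ follows by summation. The assertion about $\|x_k-x_*\|$ follows because $\ell_k^2/\delta_k$ is subexponential. Finally, if $\lambda$ is the smallest eigenvalue, then $\mu_k-\lambda$ is bounded above and below by positive multiples of $\operatorname{dist}(x_k,\mathcal E)^2$. ∎

## VII. AVOIDANCE OF SADDLE POINTS

We follow the scheme used for first-order methods in [14]: find a local null set that captures the exceptional runs, and take its preimages. The BFGS map is singular at critical points, so the stable manifold theorem must be replaced by a direct argument. We may assume that $A$ is not a multiple of $I$.

### A. Preimages of Null Sets

*Lemma 7.1:* Fix $\alpha>0$. Under the map $(x,B)\mapsto(x_+,B_+)$, defined where $g\ne0$ and $\sigma>0$, the preimage of a null set is null.

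*Proof:* It suffices to show that the differential is invertible almost everywhere. The changes of variables

$$(x,B)\mapsto(x,\ell b,Z)\mapsto(x_+,s,Z)$$

are diffeomorphisms onto their images. The first is inverted by $B=Z+\alpha gg^T/(e\ell)$.

Fix $x_+$, so that $y$ is an analytic function of $s\ne0$. The pairs $(s,Z)$ parametrize the manifold $\{(s,B_+):B_+\succ0,\ B_+s=y(s)\}$. Its projection to $B_+$ is a local diffeomorphism wherever $B_+-\mathrm Dy(s)$ is invertible.

Let $h=y^Tb'$, viewed as a function of $\|s\|$ along a ray. The determinant of $B_+-\mathrm Dy(s)$ is a polynomial in $Z$ whose part of highest degree is

$$\det(Z|_{\Pi^\perp})\Big(\frac h{\|s\|}-\frac{dh}{d\|s\|}\Big).$$

The second factor has isolated zeros unless $h$ is proportional to $\|s\|$. As an analytic function of $\theta$, the length $\|s\|$ is $\tan\theta$, $\theta$ or $\sin\theta$, and so is odd. The even part of $h$ is $(g_+^Tb')(1-t\cos2\theta)$, which is not identically zero for almost every $(x_+,b')$. Fubini's theorem completes the proof. ∎

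### B. Runs that Converge to a Saddle Point

Let $x_*$ be an eigenvector for a simple eigenvalue that is not the smallest. Choose local coordinates $z$ centered at $x_*$, and a smooth orthonormal frame that agrees with the coordinate frame there. A state is now a pair $(z,H)$. The Hessian $J$ at $x_*$ is nonsingular and has a negative eigenvalue.

Let $Q(H)$ be the spectral projector of $HJ$ for its negative eigenvalues. It is smooth in $H\succ0$, and its rank is the number of negative eigenvalues of $J$. Its kernel is orthogonal to its range with respect to both $J$ and $H^{-1}$.

The *model step* sends $z$ to $(I-HJ)z$ and updates $H$ by (28) with $s=-HJz$ and $y=Js$, provided $s^TJs>0$. It has the property

$$Q(H)z=0\ \Longrightarrow\ Q(H_+)=Q(H).\tag{31}$$

Indeed, $s$ then lies in the kernel of $Q(H)$. The update therefore leaves the action of $H^{-1}$ on the range unchanged, and the range determines the projector.

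*Lemma 7.2:* If an infinite run prefers the unit step and converges to $x_*$, then $H_k$ stays in a compact set of positive definite matrices, and $\|z_{k+1}\|/\|z_k\|\to0$.

*Proof:* For large $k$, the eigenvalues of $H_kJ_k$ lie in $[-2\omega,\psi_k]$, and their product is $\det J_k/D_k$. By Section VI they are bounded and bounded away from zero. The same holds for $H_kJ$, since $J_k-J$ is negligible.

Examine step $k$ in linear coordinates in which $H_k=I$, and denote their norm by $|\cdot|_k$. In these coordinates $J$ ranges over a compact set of nonsingular matrices, and $Q_k=Q(H_k)$ is an orthogonal projector. The change of coordinates and its inverse have subexponential norm. The actual $s_k$, $y_k$ and $z_{k+1}$ thus differ from their model values by negligible multiples of $|z_k|_k$, and the transport differs negligibly from $I$.

By (30), $|(I-J)z_k|_k=o(|z_k|_k)$. Hence $|z_{k+1}|_k=o(|z_k|_k)$ and $H_{k+1}=I+o(1)$.

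Put $\pi_k=|Q_kz_k|_k/|z_k|_k\le1$. By (31) and smoothness of the model step,

$$|Q_{k+1}-Q_k|_k=O(\pi_k+\vartheta^k)$$

for some $\vartheta<1$. Since $I-J\succeq I$ on the range of $Q_k$,

$$\pi_k\le\frac{|Q_kz_{k+1}|_k}{|z_k|_k}+O(\vartheta^k)\le o(1)(\pi_k+\pi_{k+1})+O(\vartheta^k).$$

Thus $\pi_k\le\frac12\pi_{k+1}+O(\vartheta^k)$, and iteration shows that $\pi_k$ is negligible. Consequently $Q_k$ converges in the original coordinates.

The matrices $J(I-2Q_k)$ are positive definite, bounded, and of determinant $|\det J|$. The eigenvalues of $H_kJ(I-2Q_k)$ are the absolute values of those of $H_kJ$. This proves compactness, and the last assertion follows. ∎

*Lemma 7.3:* Let $\mathcal K$ be a compact set of positive definite matrices. For sufficiently small $\tau>0$, the set $\mathcal S$ of states whose unit-step orbits satisfy

$$H_k\in\mathcal K,\qquad\|z_0\|\le\tau,\qquad0<\|z_{k+1}\|\le\tau\|z_k\|\qquad(k\ge0)$$

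is null.

*Proof:* Write $z=\varrho v$. The vectors $s$, $y$ and $z_+$ are smooth in $(z,H)$ and vanish at $z=0$. Their quotients by $\varrho$ are therefore smooth in $(\varrho,v,H)$. It follows that $w=z_+/\varrho$ and $H_+$ are smooth near the compact set

$$\Sigma=\{(0,v,H):\|v\|=1,\ H\in\mathcal K,\ HJv=v\},$$

and are given by the model step at $\varrho=0$. Along orbits we take $\varrho=\|z\|$. For small $\tau$, compactness places the orbits from $\mathcal S$ in any prescribed neighborhood of $\Sigma$.

On $\Sigma$ we have $w=0$ and $Q(H)v=0$. By (31) and the fundamental theorem of calculus,

$$Q(H_+)-Q(H)=\varrho\,G_0+G_1[Q(H)v]$$

near $\Sigma$, where $G_0$ and the linear map $G_1$ are smooth in $(\varrho,v,H)$. For $\varphi=Q(H)z$, this gives

$$\varphi_+=\mathcal L\varphi+\varrho^2G_2,\qquad\mathcal L\xi:=(I-HJQ(H))\xi+G_1[\xi]\,w,\tag{32}$$

with $G_2$ smooth. On $\Sigma$ the eigenvalues of $\mathcal L$ are at least one. So $\mathcal L^{-1}$, $G_2$, $w$ and $H_+$ are bounded and Lipschitz on a compact neighborhood of $\Sigma$. Below, $C$ may depend on this neighborhood but not on $\tau$.

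By (32), $\|\varphi_k\|\le C\|\varphi_{k+1}\|+C\|z_k\|^2$. Iterating, with $\tau$ small, gives $\|\varphi_k\|\le C\|z_k\|^2$.

Compare two orbits from $\mathcal S$, marking the second by tildes. Put

$$\bar\varrho_k=\max(\|z_k\|,\|\tilde z_k\|)\le\tau^{k+1},\qquad\Delta_k=\|z_k-\tilde z_k\|+\bar\varrho_k\|H_k-\tilde H_k\| .$$

Their triples $(\varrho,v,H)$ differ by at most $C\Delta_k/\bar\varrho_k$. Hence $\Delta_{k+1}\le C\Delta_k$, and (32) gives

$$\|\varphi_k-\tilde\varphi_k\|\le C\|\varphi_{k+1}-\tilde\varphi_{k+1}\|+C\bar\varrho_k\Delta_k .$$

For small $\tau$, iteration yields

$$\|\varphi_0-\tilde\varphi_0\|\le\sum_{k\ge0}C^{2k+1}\tau^{k+1}\Delta_0\le\tfrac12\Delta_0 .$$

If $\tilde H_0=H_0$ and $\tilde z_0-z_0$ lies in the range of $Q(H_0)$, the left side equals $\Delta_0$. This forces $\tilde z_0=z_0$. For each $H_0$, the Borel set $\mathcal S$ thus meets every translate of a nonzero subspace in at most one point. By Fubini's theorem it is null. ∎

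*Proof of Theorem 3.3:* There are finitely many unit eigenvectors that are not minimizers. The states based at them form a null set. By Theorem 3.2 and Lemma 7.2, an infinite run converging to one of them eventually enters a set $\mathcal S$ of Lemma 7.3, with $\mathcal K=\{H:j^{-1}I\preceq H\preceq jI\}$ for some integer $j$.

There are countably many such sets, and countably many finite sequences of step sizes. By Lemma 7.1, the initial data that lead to any of these null sets form a null set. For all other initial data, Theorem 3.1 gives a global minimizer. ∎

## VIII. CONCLUSION

For the Rayleigh quotient on the sphere, the three versions of RBFGS studied here converge under Wolfe steps with $c_1<\frac12$ and need no safeguard. With exact or unit-preferring line searches, the eigenvalue estimates converge superlinearly. This accounts for the convergence observed in [1] with the canonical-bases and projection transports.

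The proofs use two special facts: the level sets are quadrics, and the transport fixes the orthogonal complement of the search plane. They do not cover the QR-based transport of [1] or trace minimization on Grassmann manifolds. The rates are asymptotic, and saddle avoidance remains open for exact line searches and for multiple eigenvalues above the smallest.
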